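# THE MEMORY COST OF ANYTIME-VALID QUANTILE INFERENCE UNDER LOCAL DIFFERENTIAL PRIVACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how memory limits the width of a quantile confidence sequence under local differential privacy (LDP). In our model the clock and fresh randomness are free, and the current interval is a function of the stored state. With $t^\gamma$ states after $t$ users and $1/3<\gamma\le1$, the optimal almost-sure width at a quantile with positive density has order $\sqrt{\log\log t}\;t^{-(1+\gamma)/4}$. The lower bound holds for every estimator at almost every logistic location, with or without privacy. A confidence sequence valid for every distribution attains it, including its dependence on the privacy budget. In particular, the iterated-logarithm rate takes $\log_2t+\mathcal O(1)$ bits. At a fixed horizon $n$, in contrast, we construct a distribution-free LDP interval with only $(1/2+o(1))\log_2n$ bits, whose width at such quantiles is $\mathcal O(n^{-1/2}\log^7n)$ with probability tending to one. Thus, at the optimal width exponent and with the clock uncounted, continuous monitoring doubles the number of bits.

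## 1 INTRODUCTION

A confidence sequence (CS) allows an analyst to inspect a data stream at any moment. A single-pass implementation must therefore hold its present answer while it collects evidence for the next one. How much memory do these two tasks require together, and is it more than one confidence interval requires?

Howard & Ramdas (2022) obtain quantile CSs of width $\mathcal O(\sqrt{\log\log t/t})$ from order statistics, and Cai et al. (2025) give asymptotic CSs under LDP. Our starting point is Anonymous (2027), which attains this rate under LDP with distribution-free coverage and uniformly bounded working memory. That bound counts real numbers. It leaves open how many bits are needed, and what can be done with fewer. Lower bounds for time-uniform inference explain the iterated logarithm but do not involve memory (Farrell, 1964; Duchi & Haque, 2024). The closest memory bounds concern a single test of a coin's bias at a single horizon (Braverman et al., 2020; 2021). Table 1 compares the quantile guarantees.

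Table 1: Width and memory of distribution-free quantile inference at a positive density.

| Work | Privacy | Guarantee | Width order | Memory |
|---|---|---|---|---|
| Howard & Ramdas (2022) | None | CS | $\sqrt{\log\log t/t}$ | $\mathcal O(t)$ reals |
| Anonymous (2027) | LDP | CS | $\sqrt{\log\log t/t}$ | Boundedly many reals |
| Theorems 1–2 | LDP or none | CS | $\sqrt{\log\log t}\,t^{-(1+\gamma)/4}$, optimal | $\gamma\log_2t$ bits, $\frac13<\gamma\le1$ |
| Theorem 3 | LDP or none | Horizon $n$ | $n^{-1/2}\log^7n$ | $(\frac12+o(1))\log_2n$ bits |

Near the optimal width, a location takes about $\sqrt t$ values, and so does a counter that tests it. One might expect every procedure to store both. In this paper, we show that a CS must pay for both, whereas a fixed-horizon procedure can forget the location and relearn it from new users.

We make three contributions. *(i) A law of the iterated logarithm under limited memory.* We prove an almost-sure lower bound on the logistic family for every nondecreasing memory budget. *(ii) A matching CS.* For budgets $t^\gamma$, we attain it up to a constant when $1/3<\gamma\le1$, and up to an arbitrarily small power of $t$ when $\gamma\le1/3$. The construction needs no acquisition condition. *(iii) A separation from fixed-horizon inference.* The optimal width exponent is $\min\{\gamma,(1+\gamma)/4\}$ for CSs and $\min\{\gamma,1/2\}$ at a fixed horizon, for $0<\gamma\le1$. Appendix A credits the techniques that we borrow.

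## 2 Preliminaries

Let $X_1,X_2,\ldots$ be i.i.d. with distribution function $F$, and let $q_\tau=\inf\{x:F(x)\ge\tau\}$. Fix $\tau\in(0,1)$, $\alpha\in(0,1/2)$ and $\varepsilon\in(0,\infty]$. Write $\rho=\tanh(\varepsilon/2)$ and $\ell_t=\log\log t$.

**Definition 1** (Streaming LDP procedure). A procedure has states $M_t\in\{1,2,\ldots\}$, with $M_0=1$. It draws $M_t$ from a kernel $K_t(\cdot\mid M_{t-1},X_t)$ satisfying
$$K_t(m'\mid m,x)\le e^\varepsilon K_t(m'\mid m,x')\quad\text{for all }m,m',x,x'.$$
There is no constraint when $\varepsilon=\infty$. Its output, an estimate $\hat\theta_t$ or an interval $C_t$ of width $W_t$, is a function of $(t,M_t)$.

This covers any server that selects an $\varepsilon$-LDP mechanism from its state and updates the state from the report. It includes every finite-precision version of the algorithm of Anonymous (2027). The bound $M_t\le S_t$ corresponds to $\log_2S_t$ bits retained between users.

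**Definition 2** (Distribution-free coverage). A CS is *valid* if $\Pr(q_\tau\in C_t\text{ for all }t)\ge1-\alpha$ for every $F$. An interval at horizon $n$ is *valid* if $\Pr(q_\tau\in C_n)\ge1-\alpha$ for every $F$.

For a budget $S_t\ge1$ and $t\ge16$, define
$$a_t=\sqrt{\frac{\ell_t}{\rho^2t}},\qquad b_t=\left(\frac{\ell_t^2}{\rho^3tS_t}\right)^{1/4},\qquad w_t=\max\{a_t,b_t,1/S_t\}.\tag{1}$$
Note that $b_t/a_t=(\rho t/S_t)^{1/4}$. Our lower bounds use the logistic family
$$F_\theta(x)=\{1+(1-\tau)\tau^{-1}e^{-(x-\theta)}\}^{-1},\qquad\theta\in\mathbb R,$$
whose $\tau$-quantile is $\theta$.

## 3 Methodology

Both constructions use one-bit reports. Given a query $\phi:\mathbb R\to[-1,1]$, a user releases a sign $Z\in\{-1,1\}$ with $\mathbb E(Z\mid X)=\rho\phi(X)$. This is $\varepsilon$-LDP because $(1+\rho)/(1-\rho)=e^\varepsilon$. Every subroutine follows a fixed timetable and idles if it finishes early. The clock therefore supplies all loop indices.

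### 3.1 A sign test with few states

**Lemma 1.** *For $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. Let $\beta\in(0,1)$, $\lambda\ge1$ and $k\ge\beta^{-\eta}$. There is a test with at most $C_\eta\lambda k$ states that reads at most*
$$C_\eta\lambda\max\{\beta^{-2},k^{-1}\beta^{-3}\}$$
*i.i.d. signs of mean $\mu$. It accepts with probability at most $e^{-\lambda}$ if $\mu\le0$, and at least $1-e^{-\lambda}$ if $\mu\ge\beta$.*

The test amplifies the bias recursively without a stack, an idea of Braverman et al. (2021). Appendix C.2 gives the details.

### 3.2 A confidence sequence within a prescribed budget

Let $S_t=\max\{1,s_0t^\gamma\}$, where $s_0>0$ and $0<\eta<\gamma\le1$. Put $\bar w_t=\max\{a_t,b_t,t^\eta/S_t\}$. Epoch $j$ consists of the users $2^j<t\le2^{j+1}$. It uses Lemma 1 with
$$v_j=H\bar w_{2^j},\quad\beta_j=\rho v_j,\quad\lambda_j=2\log j,\quad k_j=\frac{S_{2^j}v_j}{24C_\eta\lambda_j},\tag{2}$$
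where $H\ge1$ is a large constant depending only on $\eta$.

An interval $[c-r,c+r]$ is *admissible* in epoch $j$ if $r$ is an integer power of two, $c\in r\mathbb Z$, and
$$v_j(1+|c|)^2\le r\le2^j.$$

The procedure stores and reports one interval. This is $\mathbb R$ until a large deterministic epoch $j_0$. From then on, each epoch contains two *moves*, defined as follows.

1. If the stored interval is $\mathbb R$, the only candidate is $[-2^j,2^j]$. If it is $[c-r,c+r]$, the candidates are the admissible intervals with radius $r/2$ and centers $c+ir/2$, for integers $|i|\le2$.
2. For each candidate $[L,U]$ in turn, run the sign test with the query $\tau-I(x\le L)$, and then with $I(x\le U)-\tau$.
3. The first candidate to pass both tests replaces the stored interval, and the procedure idles until the next move.

### 3.3 A fixed-horizon interval that relearns its location

Fix a depth $d$, and put $\kappa=\lceil\sqrt{d\log d}\rceil$ and $P=2d+1$. The procedure makes attempts $z=0,\ldots,P-1$. Attempt $z$ works with the observations $X/d+1/4+z/(2P)$. Let $G$ be their distribution function and $y$ their $\tau$-quantile.

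For $x\in(0,1]$, let $x_1,x_2,\ldots$ be its nonterminating binary digits. Use all zeros for $x\le0$ and all ones for $x>1$. With $L_k=0.y_1\cdots y_{k-1}1$ in binary, we have $y_k=0$ exactly when $G(L_k)\ge\tau$.

**Recursion.** The routine $\mathsf{Read}(j)$ either returns $y_1\cdots y_j$ or aborts the attempt. Put $r=\max\{j-\kappa,0\}$. The routine determines and stores $y_{r+1},\ldots,y_j$ in order. If $r>0$, it then calls $\mathsf{Read}(r)$ to complete its answer. The difficulty is to estimate $G(L_k)$, for $r<k\le j$, without storing $y_1\cdots y_r$.

**Separating the query from the location.** For $p<r$, let $g_p(x)=y_{p+1}I(x_{p+1}=0)$. Let $g_r(x)$ indicate that $x_{r+1}\cdots x_k$ is lexicographically at most $y_{r+1}\cdots y_{k-1}0$. Splitting at the first differing digit and using Walsh orthogonality gives
$$I(x\le L_k)=\sum_{p=0}^rg_p(x)I(x_{\le p}=y_{\le p})=\sum_{p=0}^r2^{-p}\sum_{u\in\{0,1\}^p}(-1)^{u\cdot y}\,g_p(x)(-1)^{u\cdot x},\tag{3}$$
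where $u\cdot x=\sum_{i\le p}u_ix_i$. Each term depends on the unstored digits only through one sign and at most one coefficient bit.

**One pass.** Pass $l$ estimates $2^{l-2}G(L_k)$ modulo one. Its counter starts at zero on the circle $\mathbb R/\mathbb Z$. To *round to mesh $1/Q$* is to move it randomly, without bias, to one of the two neighboring multiples of $1/Q$. Set
$$N=4^jd^8,\qquad Q_0=2^jd^6,\qquad Q_i=2^{r-i}d^2\quad(1\le i\le r).$$
To *fetch* $y_i$, round the counter to mesh $1/Q_i$, call $\mathsf{Read}(i)$ on new users, and keep only the last digit returned. For each $p=0,\ldots,r$, do the following.

1. If $p<r$, fetch $y_{p+1}$.
2. Enumerate $u\in\{0,1\}^p$ from zero in reflected Gray order. One coordinate changes at a time, and coordinate $i$ changes $2^{p-i}$ times. Maintain the sign $(-1)^{u\cdot y}$ by fetching $y_i$ whenever $u_i$ changes.
3. For each $u$, send the query $g_p(x)(-1)^{u\cdot x}$ to $N2^{-p}$ users. For each report $Z$, add $2^{l-2}(-1)^{u\cdot y}Z/(\rho N)$ to the counter and round to mesh $1/Q_0$.

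Digits that are expensive to fetch are needed rarely. The counter can therefore be rounded coarsely at just those times when the recursion needs the memory.

**Deciding a digit.** Run passes $l=0,1,\ldots,l_j$, where $l_j=j+\lceil\log_2d\rceil$. After each pass, let $A\in[-1/2,1/2)$ represent the counter minus $2^{l-2}\tau$. The first pass with $|A|>1/16$ decides the digit: $y_k=0$ if $A>0$, and $y_k=1$ otherwise. If no pass decides, abort.

Each attempt runs $\mathsf{Read}(d)$. The first successful attempt outputs the closure of the set of points with the returned prefix, in the original units. If all attempts abort, the output is $\mathbb R$.

## 4 Theoretical Guarantees

We begin with the lower bound, which requires no coverage property.

**Theorem 1** (Iterated logarithm under limited memory). *Let $S_t\ge1$ be nondecreasing and $0<c\le10^{-4}$. For every procedure in Definition 1, the set*
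$$\Theta_c=\left\{\theta:\Pr\nolimits_\theta\big(M_t\le S_t\text{ and }|\hat\theta_t-\theta|\le cw_t\text{ for all large }t\big)>0\right\}$$
*has Lebesgue measure at most $2c$. Consequently, for almost every $\theta$, the following hold almost surely under $F_\theta$:*

*(i) If $M_t\le S_t$ eventually, then $\limsup_t|\hat\theta_t-\theta|/w_t>0$.*

*(ii) If $|\hat\theta_t-\theta|=\mathcal O(\sqrt{\ell_t/t})$, then $\limsup_tM_t/t>0$.*

**Remark 1.** Choosing $\hat\theta_t\in C_t$ transfers these bounds to $W_t$ on the coverage event. Any implementation of Anonymous (2027) that keeps its contraction rate thus uses $\log_2t-\mathcal O(1)$ bits infinitely often. The proof uses the family only through inequality (C1), so it also applies to estimating the log-odds of a coin.

The width upper bounds need the following condition. Coverage does not.

**Assumption 1.** *$F$ is differentiable at $q_\tau$, with derivative $f(q_\tau)>0$.*

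**Theorem 2** (A matching CS). *Let $S_t=\max\{1,s_0t^\gamma\}$ and $0<\eta<\gamma\le1$. The procedure of Section 3.2 is $\varepsilon$-LDP and satisfies $M_t\le S_t$. For every $F$ there is an event $\mathcal G$ of probability at least $1-\alpha$ on which $q_\tau\in C_t$ for all $t$, and $C_t$ is eventually bounded. Under Assumption 1, almost surely on $\mathcal G$,*
$$\limsup_{t\to\infty}\frac{W_t}{\max\{a_t,b_t,t^\eta/S_t\}}\le C'_\eta\left\{(1+|q_\tau|)^2+\frac1{f(q_\tau)}\right\},$$
*where $C'_\eta$ depends only on $\eta$.*

**Remark 2.** For $\gamma>1/3$, take $\eta=(3\gamma-1)/8$. The denominator is then eventually $w_t$. Over the logistic locations $\theta\in[0,1]$, the optimal worst-case width is therefore
$$\sqrt{\frac{\log\log t}{\rho^2t}}\;\max\left\{1,\left(\frac{\rho t}{S_t}\right)^{1/4}\right\},$$
up to constants depending only on $\gamma$ and $\tau$. Memory stops affecting the order at $S_t\asymp\rho t$.

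**Theorem 3** (Fixed horizon). *For all sufficiently large $d$, depending on $\varepsilon$ and $\alpha$, the procedure of Section 3.3 is $\varepsilon$-LDP and valid. It uses at most $12d^{12}4^d$ users and $2^{d+\mathcal O(\sqrt{d\log d})}$ states. For each $F$ satisfying Assumption 1, its width is $d2^{-d}$ with probability tending to one as $d\to\infty$.*

Taking the largest $d$ allowed by $n$ users gives width $\mathcal O(n^{-1/2}\log^7n)$ with $n^{1/2+o(1)}$ states.

To compare the two problems, call an exponent $\xi$ *attainable* if a valid procedure has the following property for every $F$ satisfying Assumption 1. For a CS, with probability at least $1-\alpha$ it always covers and $W_t=\mathcal O(t^{-\xi})$. For intervals at horizons $n$, with one procedure for each $n$, we require $\Pr(W_n\le n^{-\xi})\to1$.

**Corollary 1.** *Let $0<\gamma\le1$. The supremum of attainable exponents is*
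$$\min\left\{\gamma,\frac{1+\gamma}4\right\}\ \text{ for CSs with }t^\gamma\text{ states},\qquad\min\left\{\gamma,\frac12\right\}\ \text{ at horizon }n\text{ with }n^\gamma\text{ states}.$$

**Remark 3.** The exponents differ exactly when $1/3<\gamma<1$. At $\gamma=1/2$ they are $3/8$ and $1/2$. Time-uniformity costs an iterated logarithm when memory is unlimited, but in this range it costs a power of the sample size.

## 5 Conclusions and Discussions

The iterated-logarithm rate of Anonymous (2027) can be kept with $\log_2t+\mathcal O(1)$ bits, and this is optimal up to the additive constant. A single interval with the same width exponent needs half as many bits. The comparison counts the current answer as memory and leaves the clock uncounted. Storing the clock would add about $\log_2t$ bits to either construction.

Our constants are large, and we make no claim of practical efficiency. Two gaps remain: the subpolynomial factors when $\gamma\le1/3$, and the logarithmic factor in the fixed-horizon width.

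## A Related work on limited memory

**Finite-state testing.** The model with a free clock goes back to Cover (1969); Berg et al. (2024) survey the area. Braverman et al. (2021) show that the number of states needed to detect a bias from $n$ tosses changes from logarithmic to polynomial at bias $n^{-1/3}$. This is the source of our threshold $\gamma=1/3$. Lemma B1 below adapts the comparison of spread and second moment in Paterson et al. (2009, Lemmas 5.2 and 5.10 of the arXiv version) to concave functions. We use these testing ideas as tools. The main results also require control over all locations and times, and the relearning construction.

**Ingredients of the constructions.** Yu et al. (2025) obtain CSs for a root by bisection with sequential sign tests. Dyadic decompositions and Hadamard queries are standard for private range queries (Cormode et al., 2019). Recomputing a reproducible answer to save space appears in Grossman & Liu (2019). Our shifted grids follow Chan (1998).

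## B Further theoretical results

**Lemma B1.** *Consider a finite sequence of nonnegative continuous concave functions on $[0,1]$. Suppose each is at least its predecessor, except in at most $N$ steps, where the inequality may fail on an interval of length at most $\delta$. Then the final value at $1/2$ is at least $1-(11N\delta^3)^{1/3}$ times the initial value.*

*Proof.* We may normalize the initial value at $1/2$ to be $1/2$. The first function then dominates $h_0(x)=\min\{x,1-x\}$. At each exceptional step, replace the current minorant by its chord on the exceptional interval. By continuity and concavity, the result is a minorant of the next function. It remains concave and vanishes at $0$ and $1$.

Let $g$ be the decrease in one replacement. It vanishes at the ends of the interval, and the chord has constant slope. Hence the integral of the squared derivative of the minorant decreases by exactly $\int g'^2$. Integration by parts about the midpoint gives $(\int g)^2\le(\delta^3/12)\int g'^2$. By Cauchy–Schwarz, the final minorant $h$ satisfies
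$$\left\{\int(h_0-h)\right\}^2\le\frac{N\delta^3}{12}\left(1-\int h'^2\right).$$
Write $h(1/2)=(1-u)/2$. Jensen's inequality on each half gives $\int h'^2\ge(1-u)^2\ge1-2u$. On one side of $1/2$ we have $h\le h(1/2)$, so $\int(h_0-h)\ge u^2/8$. Thus $u^4/64\le N\delta^3u/6$, and $u^3\le11N\delta^3$. □

The *overlap* of two finite measures on a countable set is $\sum_m\min\{\mu^0(m),\mu^1(m)\}$.

**Proposition B1.** *Evolve two finite measures for $n$ steps by Markov kernels $K_s^0$ and $K_s^1$, where $e^{-\beta}K_s^0\le K_s^1\le e^\beta K_s^0$ and $0<\beta\le1/18$. Suppose $K_s^0(\cdot\mid m)\ne K_s^1(\cdot\mid m)$ for at most $N$ pairs $(s,m)$. The initial and final overlaps satisfy*
$$O_n\ge(1-2\beta N^{1/3})\,O_0,\tag{B1}$$
$$O_n\ge\tfrac18\exp\big(-210\sqrt{N\beta^3}\big)\,O_0,\tag{B2}$$
$$O_n\ge\tfrac12\exp(-2n\beta^2)\,O_0.\tag{B3}$$
*From a common initial law, the two path laws have total variation distance at most $\beta\sqrt n$.*

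*Proof. Step 1: the Bayes risk.* Consider the concave function
$$R(\pi)=\sum_m\min\{\pi\mu^0(m),(1-\pi)\mu^1(m)\}.$$
Perform each transition by splitting the states $m$ into pairs $(m,m')$, and then merging pairs with the same $m'$. Merging cannot decrease $R$. Splitting states with identical kernels leaves it unchanged.

Split the remaining states one at a time. Such a split changes $R(\pi)$ only if
$$\left|\log\frac{\pi\mu^0(m)}{(1-\pi)\mu^1(m)}\right|<\beta,$$
since otherwise the same hypothesis attains the minimum for every $m'$. This is an interval of length $2\beta$ in log-odds, and at most $\beta/2$ in $\pi$. Lemma B1 gives (B1).

*Step 2: a rarely affected window.* Consider $J_i=[2^{-i-1},2^{-i}]$ for $1\le i\le L$. An exceptional interval occupies a fraction at most $4\beta<1$ of any window, so it meets at most two windows. Some $J_i$ is therefore met at most $2N/L$ times.

Rescale this window to $[0,1]$. Group its exceptional steps into blocks of size at most $\lfloor(5632\beta^3)^{-1}\rfloor$, a number that is at least $(11264\beta^3)^{-1}$. By Lemma B1, each block at most halves $R$ at the midpoint. There $R$ starts at no less than $2^{-L-1}O_0$ and ends at no more than $O_n$. Hence
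$$O_n\ge2^{-L-2-22528N\beta^3/L}\,O_0.$$
Taking $L=1+\lfloor151\sqrt{N\beta^3}\rfloor$ gives (B2).

*Step 3: divergence.* From a common initial law, the path laws have Kullback–Leibler divergence $D\le n\beta(e^\beta-1)\le2n\beta^2$. Pinsker's inequality gives the last assertion. The Bretagnolle–Huber inequality bounds their overlap below by $e^{-D}/2$. Applying it to the normalized minimum of the two initial measures gives (B3). □

## C Proofs of the theoretical results

### C.1 Proof of Theorem 1

*Step 1: reductions.* For $h>0$, the densities of $F_\theta$ and $F_{\theta+h}$ have ratio in $[e^{-h},e^h]$, and their total variation distance is at most $h/4$. The function $K_t(m'\mid m,\cdot)$ has oscillation at most $e^\varepsilon-1$ times its infimum. Thus the transition probabilities either both vanish or satisfy
$$\left|\log\frac{\Pr_{\theta+h}(M_t=m'\mid M_{t-1}=m)}{\Pr_\theta(M_t=m'\mid M_{t-1}=m)}\right|\le h\min\left\{1,\frac{e^\varepsilon-1}4\right\}\le2\rho h.\tag{C1}$$

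Suppose $w_t=1/S_t$ infinitely often. At such a time, the points within $cw_t$ of some $\hat\theta_t(m)$ with $m\le S_t$ have measure at most $2c$. Fatou's lemma gives $|\Theta_c|\le2c$.

Otherwise, for all large $t$, we have $w_t=\max\{a_t,b_t\}$, the sequence $w_t$ decreases to zero, and $\sqrt t\,S_tw_t$ is nondecreasing. Suppose $|\Theta_c|>2c$. For a sufficiently large integer $T$, the set
$$B=\left\{\theta\in[-T,T]:\Pr\nolimits_\theta\big(M_t\le S_t,\ |\hat\theta_t-\theta|\le cw_t\text{ for all }t\ge T\big)\ge1/T\right\}$$
then has measure greater than $2c$.

*Step 2: the states available to one location.* Define
$$V_t(\theta)=\{m\le S_t:|\hat\theta_t(m)-\theta|\le2cw_t\},\qquad N_t(\theta)=\sum_{s=T}^t|V_s(\theta)|.$$
Counting each state over $\theta$ gives $\int N_t\le4c\sum_{s=T}^tS_sw_s\le8ctS_tw_t$. In particular,
$$(\rho w_t)^3\int N_t(\theta)\,d\theta\le8c\ell_t^2\quad\text{whenever }w_t=b_t.\tag{C2}$$

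Let $\sigma(\theta)$ be the first $t\ge T$ with $M_t\notin V_t(\theta)$. Set
$$t_j=2^{j^2},\qquad p_j(\theta)=\Pr\nolimits_\theta\{t_{j-1}<\sigma(\theta)\le t_j\}.$$
For each $\theta$ these events are disjoint, so $\sum_jp_j(\theta)\le1$.

For large $j$ we compare $\theta\in B$ with $\theta'=\theta+5cw_{t_j}$. By (C1), Proposition B1 applies with $\beta_j=10c\rho w_{t_j}$. Since $S_t$ is nondecreasing,
$$\zeta_j:=w_{t_j}/w_{t_{j-1}}=\mathcal O(2^{-j/2}),\qquad\ell_{t_j}\le2\log j.$$

*Step 3: overlap before the epoch.* For $T\le s\le t_{j-1}$, send the chain to an absorbing state as soon as it is outside $V_s(\theta)\cap V_s(\theta')$. For large $j$ we have $\theta'-\theta\le cw_s$ throughout this period. The surviving mass under $\theta$ is therefore at least $1/T$.

We bound the total variation distance between the two modified laws at time $t_{j-1}$.

- If $w_{t_{j-1}}=a_{t_{j-1}}$, it is at most $\beta_j\sqrt{t_{j-1}}=10c\zeta_j\sqrt{\ell_{t_{j-1}}}$, which tends to zero.
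- Otherwise, (B1), started at time $T$, bounds it by $\beta_j\sqrt T+2\beta_jN_{t_{j-1}}(\theta)^{1/3}$. By (C2), $\int\beta_j^3N_{t_{j-1}}\le8000c^4\zeta_j^3\ell_{t_{j-1}}^2$, which tends to zero.

In either case, the distance is at most $1/(2T)$ outside a set of $\theta$ of measure $o(1)$. For the remaining $\theta\in B$, the two surviving measures have overlap at least $1/(2T)$.

*Step 4: failure within the epoch.* Discard the absorbed mass, and evolve the surviving measures to time $t_j$. Now absorb the chain when it is outside $V_s(\theta)\cup V_s(\theta')$, and count this new absorbing state in the overlap.

All final mass under $\theta$ outside $V_{t_j}(\theta)$ comes from paths with $t_{j-1}<\sigma(\theta)\le t_j$. The sets $V_{t_j}(\theta)$ and $V_{t_j}(\theta')$ are disjoint. So all final mass under $\theta'$ inside $V_{t_j}(\theta)$ comes from paths with $t_{j-1}<\sigma(\theta')\le t_j$. The final overlap is therefore at most $p_j(\theta)+p_j(\theta')$.

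If $w_{t_j}=a_{t_j}$, then (B3) shows that a fraction at least $\frac12\exp(-200c^2\ell_{t_j})$ of the overlap remains. Otherwise, apply (B2) with $N=N_{t_j}(\theta)+N_{t_j}(\theta')$. By (C2) and Markov's inequality,
$$N\beta_j^3\le16000c^3\ell_{t_j}^2$$
outside a set of measure $c$. Since $c\le10^{-4}$, in both cases the remaining fraction is at least $\frac18e^{-\ell_{t_j}/2}\ge1/(8j)$.

*Step 5: summation.* For all large $j$, we have $p_j(\theta)+p_j(\theta')\ge1/(16Tj)$ on a subset of $B$ of measure at least $c/2$. Hence
$$2\int_{-T}^{T+1}p_j(\theta)\,d\theta\ge\frac c{32Tj}.$$
Summing over $j$ contradicts $\sum_jp_j\le1$. Thus $|\Theta_c|\le2c$.

Letting $c\downarrow0$ proves (i). For (ii), fix an integer $J$. Consider the $\theta$ for which, with positive probability, $M_t/t\to0$ and eventually $|\hat\theta_t-\theta|\le Ja_t$. For the budget $\max\{1,\delta\rho t\}$, they lie in $\Theta_{J\delta^{1/4}}$. Letting $\delta\downarrow0$ shows that they form a null set. A union over $J$ finishes the proof. □

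### C.2 Proof of Lemma 1

*Step 1: one amplification.* Use signs of mean $\mu$ to drive a walk $Y$ from zero. Stop at the time $T$ when it reaches $\pm m$ or completes $m^2$ steps. Output a sign with conditional mean $Y_T/m$. By Wald's identity, its mean is $A_m(\mu)=\mu\,\mathbb ET/m$. This is nonpositive for $\mu\le0$, and a monotone coupling shows that it is nondecreasing in $\mu$.

For $0\le\mu\le1/m$,
$$m^2\Pr(|Y_T|=m)\le\mathbb EY_T^2=\mathbb E\sum_{i<T}(1+2\mu Y_i)\le3\,\mathbb ET.$$
Also $m^2\Pr(|Y_T|<m)\le\mathbb ET$. Thus $\mathbb ET\ge m^2/4$, and $A_m(\mu)\ge\min\{m\mu,1\}/4$ for all $\mu\ge0$.

*Step 2: recursion.* We may assume $k\le1/\beta$. Put $D=\lceil1/\eta\rceil$ and
$$m_0=\lceil4k\rceil,\qquad m_1=\cdots=m_D=\lceil4(k\beta)^{-1/D}\rceil.$$
Then $4\le m_i\le5k$ and $\prod_i(m_i/4)\ge1/\beta$. Level $i$ runs the walk with parameter $m_i$ on outputs of level $i-1$, while level zero reads the input. The top output has mean at least $1/4$ if $\mu\ge\beta$, and at most zero if $\mu\le0$.

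For $i\ge1$, divide each step of the walk into one time slot per interior position. A walk that has not yet moved in this step runs level $i-1$ in the slot assigned to its position. During that slot the clock identifies the position. At all other times the walk stores its position and whether it has moved.

Each level thus adds at most $2(2m_i+1)$ states, and level $i\ge1$ multiplies the time by at most $2m_i^3$. One output needs at most $22(D+1)k$ states and $25\cdot250^Dk^{-1}\beta^{-3}$ signs.

*Step 3: the decision.* Sum $\lceil128\lambda\rceil$ independent outputs, and accept if their average is at least $1/8$. This multiplies states and time by $\mathcal O(\lambda)$. Hoeffding's inequality gives both error bounds. □

### C.3 Proof of Theorem 2

*Step 1: resources.* For large $t$, the sequence $\bar w_t$ decreases polynomially and satisfies $\bar w_{2t}\ge\bar w_t/2$. In particular, admissible intervals remain admissible in later epochs.

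Each radius $r\ge v_j$ has at most $1+2/\sqrt{rv_j}$ admissible centers. Summing over dyadic radii and including $\mathbb R$ gives at most
$$7/v_j+j+2+\log_2(1/v_j)\le8/v_j$$
intervals for large $j$. A three-valued flag records whether the first test has passed or the move has finished. The number of states is at most $(8/v_j)\cdot3\cdot C_\eta\lambda_jk_j=S_{2^j}$.

Write $t=2^j$. For large $j$ we have $\lambda_j\le3\ell_t$ and $k_j\ge t^{\eta/2}\ge\beta_j^{-\eta}$, so Lemma 1 applies. By (1) and (2), one test uses at most
$$\max\left\{\frac{C_\eta\lambda_j}{\rho^2v_j^2},\frac{24C_\eta^2\lambda_j^2}{\rho^3S_tv_j^4}\right\}\le t\max\left\{\frac{3C_\eta}{H^2},\frac{216C_\eta^2}{H^4}\right\}$$
users. Choose $H$ so that this is at most $t/20$. An epoch has at most twenty tests, so they fit.

*Step 2: coverage and acquisition.* Enlarge $j_0$ so that $20\sum_{j\ge j_0}j^{-2}\le\alpha$. With probability at least $1-\alpha$, no test with nonpositive mean ever accepts. Every stored $[L,U]$ then satisfies $F(L)<\tau<F(U)$ and contains $q_\tau$.

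By Borel–Cantelli, almost surely only finitely many tests with mean at least $\beta_j$ reject. Let $\mathcal G$ be the intersection of these two events. Eventually $F(-2^j)\le\tau-v_j$ and $F(2^j)\ge\tau+v_j$. The interval therefore becomes bounded on $\mathcal G$.

*Step 3: contraction.* Put $u_j=v_j\max\{(1+2|q_\tau|)^2,4/f(q_\tau)\}$. On $\mathcal G$, consider a move in a late epoch that starts with radius $r\ge2u_j$. A nearest point of $(r/2)\mathbb Z$ to $q_\tau$ is among the five centers. Its absolute value is at most $2|q_\tau|$, so its interval is admissible.

Both endpoints of this interval are at distance at least $r/4\ge2v_j/f(q_\tau)$ from $q_\tau$. By differentiability and monotonicity, both test means are at least $\rho v_j$. Hence the move halves the radius.

If $r_j$ is the radius at the start of epoch $j$, it follows that
$$r_{j+1}\le\max\{r_j/4,2u_j\},\qquad\frac{r_{j+1}}{u_{j+1}}\le\max\left\{\frac{r_j}{2u_j},4\right\}.$$
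Eventually $r_j\le4u_j$. Throughout epoch $j$ we then have $W_t\le8u_j$ and $v_j\le2H\bar w_t$, which proves the bound. □

### C.4 Proof of Theorem 3

Take $d$ large, and in particular $\rho\ge1/d$. Each user sends at most one private sign, which gives privacy.

*Step 1: users.* Apart from its subcalls, $\mathsf{Read}(j)$ makes at most $2d^2$ passes. Each pass directly queries at most $dN=d^94^j$ users. For $1\le i\le r$, it fetches $y_i$ exactly $1+\sum_{p=i}^r2^{p-i}=2^{r-i+1}$ times. The running time $T(j)$, with $T(0)=0$, therefore satisfies
$$T(j)\le2d^{11}4^j+2d^2\sum_{i=1}^r2^{r-i+1}T(i)+T(r).$$
Suppose $T(i)\le4d^{11}4^i$ for $i<j$. The last two terms then total at most $9d^24^{-\kappa}\cdot4d^{11}4^j\le2d^{11}4^j$. By induction $T(j)\le4d^{11}4^j$. All attempts together use at most $12d^{12}4^d$ users.

*Step 2: states.* The routine stores at most $\kappa$ digits, the counter, a sign, a coefficient bit, and the three-valued status of the current comparison. The counter has $Q_0$ possible values, but only $Q_i$ during a fetch of $y_i$. Subcalls occur only when $r=j-\kappa$, and then $2^\kappa Q_i=2^{j-i}d^2$. The number of states $S(j)$ thus satisfies
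$$\frac{S(j)}{2^j}\le\max\left\{12\cdot2^\kappa d^6,\ 12d^2\max_{1\le i\le j-\kappa}\frac{S(i)}{2^i}\right\}.$$
This also covers the final call and the returned prefix. Iteration gives
$$S(d)\le12d^6\,2^{d+\kappa}(12d^2)^{d/\kappa}=2^{d+\mathcal O(\sqrt{d\log d})}.$$
An aborted attempt needs one further state, and a completed answer needs $P2^d$.

*Step 3: accuracy of the passes.* Consider an ideal execution that never aborts and replaces every decided or returned digit by the true digit of $y$. Fix a pass, and lift its counter to $\mathbb R$. By (3), the final value has mean $2^{l-2}G(L_k)$.

Subcalls use other users and leave this counter untouched. Its error is therefore a sum of martingale differences, arising from reports, fine roundings and coarse roundings. Since $2^l\le2d\,2^j$, their squared ranges sum to at most
$$dN\left(\frac{d^22^j}N\right)^2+\frac{dN}{Q_0^2}+\sum_{i=1}^r\frac{2^{r-i+1}}{Q_i^2}\le\frac1{d^3}+\frac1{d^3}+\frac4{d^4}\le\frac3{d^3}.$$
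By the Azuma–Hoeffding inequality, the absolute error exceeds $1/16$ with probability at most $2e^{-d^3/384}$.

Let $\mathcal E$ be the event that this happens in no pass, at any depth of any attempt. There are no more passes than users. Thus, uniformly over $F$,
$$\Pr(\mathcal E^c)\le24d^{12}4^de^{-d^3/384}\longrightarrow0.$$

*Step 4: coverage.* Work on $\mathcal E$, and write $m_l=2^{l-2}\{G(L_k)-\tau\}$. Initially $|m_0|\le1/4$. Whenever $|m_l|\le1/4$, reduction modulo one has no effect, so $|A-m_l|\le1/16$. If $|A|>1/16$, then $A$ has the sign of $m_l$ and the decision is correct. Otherwise $|m_l|\le1/8$, so $|m_{l+1}|\le1/4$.

Couple the actual and ideal executions by using the same randomness. By induction over time, they agree within each attempt until it aborts. Every successful attempt therefore returns the true prefix. The output contains $q_\tau$ on $\mathcal E$, for every $F$.

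*Step 5: some attempt succeeds.* Fix $1\le k\le d$. Because $P$ is odd, the values of $2^ky$ over the $P$ attempts are $1/P$-separated modulo one. At most one lies at distance less than $1/(2P)$ from an integer. Since $P>d$, some attempt satisfies
$$|L_k-y|\ge2^{-k}/(2P)\quad\text{for all }1\le k\le d.$$

Assumption 1 and monotonicity give a constant $\nu>0$ with $|F(x)-\tau|\ge\nu\min\{|x-q_\tau|,1\}$ for all $x$. In this attempt, every comparison made by $\mathsf{Read}(j)$ therefore has $|G(L_k)-\tau|\ge\nu2^{-j}/6$. By Step 4, an abort on $\mathcal E$ would imply
$$|G(L_k)-\tau|\le2^{-l_j-1}\le2^{-j}/(2d).$$
This is impossible when $d>3/\nu$.

Finally, for $d>8|q_\tau|$, every attempt has $y\in(1/8,7/8)$. The returned cell is then bounded, with length $d2^{-d}$ in the original units. □

### C.5 Proof of Corollary 1

For CSs, Theorem 1(i) excludes larger exponents, and Theorem 2 with small $\eta$ attains every smaller one.

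At a fixed horizon, let $0<\xi<\xi'<\min\{\gamma,1/2\}$. Theorem 3 with $d=\lfloor\xi'\log_2n\rfloor$ attains $\xi$.

If $\xi>\gamma$, the possible outputs of width at most $n^{-\xi}$ cover a set of measure at most $n^{\gamma-\xi}\to0$. Attainability would place every logistic location in this set for all large $n$, contradicting Fatou's lemma.

If $\xi>1/2$, then (C1) and Proposition B1 show that the output laws under $\theta$ and $\theta+2n^{-\xi}$ have total variation distance $o(1)$. Under $\theta$, a valid interval thus contains both points with probability at least $1-2\alpha-o(1)$. This contradicts $\Pr_\theta(W_n\le n^{-\xi})\to1$. □
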